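# CONFIDENCE INTERVALS FOR NEAREST NEIGHBOR STATISTICS WITHOUT SMOOTHNESS: THE MINIMAX RATE OF VARIANCE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study averages, over $N$ i.i.d. observations, of a function of an observation and its $K$ nearest neighbors in $\Re^n$, with $K$ and $n$ fixed. Assuming only a fourth moment for an envelope of that function, we estimate $N$ times the variance of the average with error $O(N^{-1/2}\log^{2K}N)$. The input distribution is arbitrary and no smoothness is required. For the $K$-NN residual variance estimator, and for the leave-one-out error of the $K$-NN classifier with $K$ odd, this rate is minimax in every dimension, including the power of the logarithm. When the variance is non-degenerate, the resulting confidence intervals for the expectation of the average have coverage error $O(N^{-1/2})$, with no logarithm.

## 1. Introduction

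Given i.i.d. observations $\{X_i,Y_i\}_{i=1}^N$, the residual variance $\mathrm E[(Y_1-\mathrm E[Y_1|X_1])^2]$ can be estimated by comparing outputs at neighboring inputs [7, 9, 10, 21]. Such estimators need no regression model. Their standard errors are harder to obtain, because the dependence between overlapping neighborhoods contributes to the variance at the leading order.

Liitiäinen, Corona and Xia [15] prove a central limit theorem for a broad class of these estimators and give a consistent estimator of the limiting variance. They assume an input density and Hölder type conditional moments. They leave open the rate of convergence of the variance estimator and the accuracy of the intervals, while their simulations suggest a rate that does not depend on the dimension.

For the related graph-based rank correlation, Lin and Han [16] obtain a consistent variance estimator at each fixed continuous distribution, without a rate. For Chatterjee's rank correlation the bootstrap fails [17], whereas resampling at a smaller sample size is consistent [6]. Rates of normal approximation are known when the true variance is used for normalization [4, 13].

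The variance estimators of [15, 16] treat neighboring outputs as replicates, so their analysis is tied to the distances between neighbors. We estimate the finite sample variance directly and make no such approximation. For any statistic based on $K$ neighbors that satisfies a moment condition, our error on the scale of the limiting variance is $O(N^{-1/2}\log^{2K}N)$, whatever the input distribution (Theorem 1). For several standard statistics, no estimator has a better worst case rate (Theorem 2). The logarithm nevertheless disappears from the coverage error, which has the classical Berry–Esseen order when the variance is non-degenerate (Theorem 3).

The dimension enters only through the constants, which may grow exponentially with it. As in [15], the intervals are centered for the expectation of the statistic. Theorem 3 quantifies the additional error when another target is of interest.

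The construction rests on a simple observation. A ball with a Poisson number $k$ of points, of mean $t$, is empty with probability $e^{-t}$. The squared mean of a nearest neighbor statistic therefore involves $e^{-2t}$, which has the bounded unbiased estimator $(-1)^k$. This is the device of Good and Toulmin [11] for predicting unseen species, and we damp it with the binomial weights of Efron and Thisted [8]; see also [18]. It replaces the second, disjoint sample used by the unbiased variance estimators discussed in [24]. Alternating expansions of a variance also appear in [3]. Our estimator is not exactly unbiased, so there is no conflict with the impossibility result [1] for cross-validation.

## 2. Estimators

### 2.1. Basic Definitions and Assumptions

An observation is $Z_i=(X_i,Y_i,U_i)$. The input $X_i$ lies in $\Re^n$, the output $Y_i$ lies in a measurable space, and $U_i$ is an independent uniform variable on $[0,1]$ used to break ties. Seen from $z=(x,y,u)$, other points $(x',y',u')$ are ordered lexicographically by $(\|x'-x\|,|u'-u|)$. Almost surely, all points of the finite sets considered below are distinct and these orders have no ties. The index of the $k$-th nearest neighbor of $Z_i$ is $N[i,k]$, and $N[i,0]=i$.

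We write $I(\cdot)$ for an indicator, $\|\cdot\|_p$ for the $L^p$ norm and $\Phi$ for the standard normal distribution function. For a function $g$ of one observation, $\|g\|_p=\|g(Z_1)\|_p$ and $g(C)=\sum_{z\in C}g(z)$. For a function $F$ of finite sets, $F_m=F(\{Z_1,\dots,Z_m\})$. The letter $c$, also when used as an exponent, denotes a positive constant that may change between occurrences. Unless stated otherwise, it depends only on $n$ and $K$.

Fix $K\ge1$ and a measurable kernel $h(z_0,\dots,z_K)$. Our assumptions are the following.

(A1) *The pairs $(X_i,Y_i)$ are i.i.d., with an arbitrary distribution.*

(A2) *There are a function $g\ge0$ and a number $\kappa>0$ such that $|h(z_0,\dots,z_K)|\le\sum_{j=0}^Kg(z_j)$ and $\|g\|_4\le\kappa$.*

### 2.2. The Estimation Framework

We consider
$$T_N=\sum_{i=1}^Nh(Z_{N[i,0]},\dots,Z_{N[i,K]}),\qquad S_N=T_N/N,\qquad v_N=\mathrm{Var}[T_N].\tag{1}$$
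The same formula defines $T(\xi)$ for every finite set $\xi$, with $T(\xi)=0$ if $|\xi|\le K$. For confidence intervals we also need non-degeneracy:

(A3) *For some $b_0>0$, we have $v_N\ge b_0\kappa^2N$.*

### 2.3. Examples

The residual variance estimators of [15] have real outputs and
$$h=\sum_{j,j'=0}^KW_{j,j'}y_jy_{j'},\qquad\sum_jW_{j,j}=1,\qquad\sum_{j'}W_{j,j'}=\sum_{j'}W_{j',j}=0,\tag{2}$$
where the weights are bounded functions of the inputs. Here (A2) follows from $\mathrm E[Y_1^8]<\infty$, which is also assumed in [15]. The class contains the local linear estimator [21], the $K$-NN estimator
$$h=\frac1{K(K+1)}\Big(\sum_{j=1}^K(y_j-y_0)\Big)^2,\tag{3}$$
and the product estimator [10]
$$h=(y_1-y_0)(y_2-y_0).\tag{4}$$

For binary outputs and odd $K$, the kernel
$$h=I\big(y_0\ne\text{the majority of }y_1,\dots,y_K\big)\tag{5}$$
gives the leave-one-out error of the $K$-NN classifier. In this case $\mathrm E[S_N]$ is exactly the expected error of the classifier trained on $N-1$ observations.

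## 3. Confidence Intervals

### 3.1. The Variance Estimator

A *star* of a finite set $\xi$ is a tuple $\tau=(z_0,\dots,z_K)$ of distinct points such that $z_1,\dots,z_K$ are in increasing order as seen from $z_0$. They need not be the nearest neighbors of $z_0$. We also use $\tau$ for the set of its points.

Let $B(\tau)$ consist of $z_0$ and all its neighbors in $\xi$ up to and including $z_K$. The points that the star skips form the set $G(\tau)=B(\tau)\setminus\tau$. Thus
$$T(\xi)=\sum_\tau h(\tau)I(G(\tau)=\emptyset).$$

Set
$$d=\lceil8\log N\rceil,\qquad a(k)=(-1)^kP(\mathrm{Bin}(d,1/2)\ge k).$$
With the sum running over ordered pairs of stars, define
$$Q(\xi)=T(\xi)^2-\sum_{\tau\cap\tau'=\emptyset}h(\tau)h(\tau')\,I\big(G(\tau)\setminus\tau'=G(\tau')\setminus\tau\big)\,a\big(|G(\tau)\cap G(\tau')|\big),\tag{6}$$
and let $J(\xi)=\sum_{z\in\xi}\big(T(\xi)-T(\xi\setminus\{z\})\big)$. Our estimator of $v_N$ is
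$$\hat v_N=Q_N-J_N^2/N.\tag{7}$$
The first term estimates the variance for a Poisson sample size. The second removes the part caused by the randomness of that size.

When $T(\xi)^2$ is expanded, the pairs with $B(\tau)\cap B(\tau')=\emptyset$ cancel in (6). Since $a(k)=0$ for $k>d$, the remaining terms involve only the first $d+2K+1$ neighbors of each point. Given these neighbors, Lemma 1 below shows that (7) takes $O(N\log^cN)$ operations.

### 3.2. Accuracy and Optimality

**Theorem 1.** *Under (A1)-(A2), for all $N\ge2$,*
$$|\mathrm E[\hat v_N]-v_N|\le c\kappa^2\sqrt N\qquad\text{and}\qquad\|\hat v_N-v_N\|_2\le c\kappa^2\sqrt N\,(\log N)^{2K}.$$

The second bound is attained for kernels that depend on the last neighbor in the following sense.

**Theorem 2.** *Let $h=h(y_0,\dots,y_K)$ depend only on the outputs. Suppose that for some $0<p<1$ and i.i.d. Bernoulli$(p)$ variables $Y_0,\dots,Y_{K-1}$,*
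$$\mathrm E[h(Y_0,\dots,Y_{K-1},1)]\ne\mathrm E[h(Y_0,\dots,Y_{K-1},0)].\tag{8}$$
*Fix $n\ge1$ and $q\in(0,1)\setminus\{p\}$. Let $\mathcal P$ consist of the distributions for which $X_1$ has a density on $[0,1]^n$, $Y_1\in\{0,1\}$ and $P(Y_1=1|X_1)\in\{p,q\}$. There is $c_*>0$, depending on $h,p,q,n$, such that for all large $N$,*
$$\inf_{\tilde v}\sup_{P\in\mathcal P}P\Big(|\tilde v-v_N|\ge c_*\sqrt N(\log N)^{2K}\Big)\ge\frac14.$$
*The infimum is over all estimators based on $N$ observations.*

For (2) with constant weights, the two sides of (8) differ by $W_{K,K}(1-2p)$. For (5), they differ by $1-2p$ times the probability of a tie among $K-1$ votes. Taking $p\ne1/2$, we conclude that for both (3) and (5) the minimax rate for estimating $N\mathrm{Var}[S_N]$ is exactly $N^{-1/2}(\log N)^{2K}$.

The part of the error in $\hat v_N$ that carries the logarithm is almost uncorrelated with $T_N$. This yields a better rate for coverage. Write $\hat v_N^+=\max(\hat v_N,0)$.

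**Theorem 3.** *Under (A1)-(A3), for all $N\ge2$ and $t,\vartheta\in\Re$,*
$$\Big|P\Big(S_N-\vartheta\le\frac{t\sqrt{\hat v_N^+}}N\Big)-\Phi(t)\Big|\le C\Big(\frac1{\sqrt N}+\frac{\sqrt N\,|\mathrm E[S_N]-\vartheta|}\kappa\Big),$$
*where $C$ depends only on $n,K,b_0$ and $t$. In particular, for $t>0$, the interval $S_N\pm t\sqrt{\hat v_N^+}/N$ covers $\mathrm E[S_N]$ with probability $2\Phi(t)-1+O(N^{-1/2})$, uniformly over kernels and distributions satisfying the assumptions with the same $b_0$.*

**Corollary 1.** *Assume (A1), $N>K$, $\mathrm E[Y_1^8]<\infty$ and $\mathrm{Var}[Y_1|X_1]\ge\sigma_0^2>0$ almost surely. Then every estimator (2) satisfies (A2)-(A3) with constants independent of $N$.*

*Suppose also that $X_1$ is bounded and that $m(x)=\mathrm E[Y_1|X_1=x]$ is Hölder continuous with exponent $\alpha\in(n/4,1]$. Then the interval for the product estimator (4) covers the residual variance with coverage error $O(N^{-1/2}+N^{1/2-2\alpha/n})$.*

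## 4. Auxiliary Results

By homogeneity, we take $\kappa=1$ from now on.

### 4.1. Nearest Neighbors

A *ball* of size $s$ in a finite set $\omega$ is a center together with its first $s-1$ neighbors. Balls with different centers are counted separately. A family of balls is *connected* if its intersection graph is connected, and a family of stars is connected if the family of their balls is. The *size* of a family is the cardinality of the union of its balls. A *patch* is an ordered pair of intersecting balls; as a set, it stands for their union.

**Lemma 1.** *For integers $s\ge1$ and $r\ge0$, the following hold.*

*(a) A point belongs to at most $cs^K$ stars with $|B(\tau)|\le s$. It is covered by at most $cs^c$ connected families of at most four balls whose union has at most $s$ points.*

*(b) If $B$ is a ball of size at most $s$, then at most $c(r+1)^{K+2}s^K$ stars satisfy $B(\tau)\cap B\ne\emptyset$ and $|B(\tau)\triangle B|\le r$.*

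*(c) For $g\ge0$, let $g^{(s)}(z)$ be the sum of $g(C)$ over the patches $C\ni z$ of size at most $s$. For $p\ge1$,*
$$\sum_{z\in\omega}g^{(s)}(z)^p\le(cs^c)^p\sum_{z\in\omega}g(z)^p.$$

*(d) For $l\le4$ and $g$ as in (A2),*
$$\sum_{(\tau_1,\dots,\tau_l)\text{ connected}}|h(\tau_1)\cdots h(\tau_l)|\,2^{-|B(\tau_1)\cup\dots\cup B(\tau_l)|/20}\le c\sum_{z\in\omega}g(z)^l.$$

*Proof.* We first recall Stone's argument [22] that a point $z$ is among the first $s$ neighbors of at most $cs$ centers. Cover $\Re^n$ by a bounded number of cones of angular diameter below $\pi/3$, with apex at the input of $z$. Among $s+1$ centers in one cone and away from the apex, the farthest has the other $s$ strictly closer to it than $z$. Centers at the apex are ordered by their coordinates $u$, so at most $2s$ of them qualify.

Part (a) follows by choosing the centers one at a time, together with the sizes of the balls or the remaining points of the star.

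For (b), fix $\min(r+1,|B|)$ points of $B$. The ball $B(\tau)$ contains one of them, which leaves at most $c(r+1)(s+r)$ centers. There are at most $2r+1$ possible sizes and $(s+r)^{K-1}$ choices of $z_1,\dots,z_{K-1}$.

For (c), the map $g\mapsto g^{(s)}$ has a symmetric non-negative matrix with row sums at most $cs^c$. For (d), bound the product by $c$ times the sum of $g^l$ over the points of the stars, and apply (a) for each size. □

### 4.2. Results for Local Statistics

Let $L_z$ be the ordered list consisting of $z$ and its first $k$ neighbors, or all its neighbors if there are fewer. We call $F$ *$k$-local with envelope $g$* if
$$F(\xi)=\sum_{z,z'\in\xi}f(L_z,L_{z'}),\qquad|f(L,L')|\le g(L\cup L')\,I(L\cap L'\ne\emptyset).$$
The statistic $T$ is $K$-local with envelope $g$. By the remarks following (7), $Q$ is $(d+2K+1)$-local with envelope $cd^{2K}g^2$. We keep $d$ fixed when evaluating $Q$ on samples of other sizes.

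For $\xi=\{Z_1,\dots,Z_m\}$, define
$$H_{ij}=F(\xi)-F(\xi\setminus\{Z_i\})-F(\xi\setminus\{Z_j\})+F(\xi\setminus\{Z_i,Z_j\}),$$
so that $H_{ii}=F(\xi)-F(\xi\setminus\{Z_i\})$. Put
$$\beta_p(F)=\sup_{m\ge1}\Big\|\sum_{j=1}^m|H_{1j}|\Big\|_p.$$

**Lemma 2.** *If $F$ is $k$-local with envelope $g$, then $\beta_p(F)\le ck^c\|g\|_p$ for $p\ge1$.*

*Proof.* After at most two deletions, the term indexed by $(z,z')$ is determined by the surviving points of the balls of size $\min(k+3,m)$ around $z$ and $z'$. It vanishes unless these balls form a patch $C$, and then it is bounded by $g(C)$. It contributes to $H_{1j}$ only if $Z_1,Z_j\in C$. Hence
$$\sum_j|H_{1j}|\le4(2k+6)\,g^{(2k+6)}(Z_1).$$
Apply Lemma 1(c) and exchangeability. □

We use the Efron–Stein inequality [2] in the form $\mathrm{Var}[V]\le\sum_j\mathrm E[(V-V_j)^2]$. Here $V$ is a function of independent variables and $V_j$ does not depend on the $j$-th of them.

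Let $\eta_\lambda=\{Z_1,\dots,Z_M\}$, where $M$ is an independent Poisson variable with mean $\lambda$. The next lemma is a quantitative form of the usual passage between Poisson and fixed sample sizes; compare [19].

**Lemma 3.** *Let $\beta=\beta_2(F)<\infty$ and $\mu_F=\mathrm E[F_N-F_{N-1}]$. Then $|\mu_F|\le\beta$, $\mathrm{Var}[F_N]\le N\beta^2$ and*
$$|\mathrm E[F(\eta_N)]-\mathrm E[F_N]|\le c\beta.$$
*If also $\beta_2(F')<\infty$ and $|\lambda-N|\le11\sqrt N$, then*
$$\big|\mathrm{Cov}[F(\eta_\lambda),F'(\eta_\lambda)]-\mathrm{Cov}[F_N,F'_N]-N\mu_F\mu_{F'}\big|\le c\beta_2(F)\beta_2(F')\sqrt N.\tag{9}$$

*Proof.* Deleting $Z_j$ changes $F_m$ by $H_{jj}$ and changes $\mathrm{tr}H$ by $\sum_iH_{ij}$. Both statistics therefore have variance at most $m\beta^2$. By symmetry,
$$|\mathrm{Var}[F_m]-\mathrm{Var}[F_{m-1}]|=\Big|\frac2m\mathrm{Cov}[F_m,\mathrm{tr}H]-\mathrm{Var}[H_{mm}]\Big|\le3\beta^2.$$
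The sequence $e(m)=\mathrm E[F_m]$ has first differences $\mathrm E[H_{11}]$, bounded by $\beta$. Its second differences are $\mathrm E[H_{12}]$, bounded by $\beta/(m-1)$. Thus, for all $m\ge0$,
$$|e(m)-e(N)-(m-N)\mu_F|\le c\beta(m-N)^2/N.$$
This proves the claim about the mean and gives $\mathrm{Var}[e(M)]=N\mu_F^2+O(\beta^2\sqrt N)$. Conditioning on $M$ now proves (9) for $F'=F$. For the general case, apply it to $F/\beta_2(F)\pm F'/\beta_2(F')$. □

For the statistic $T$ we have $J_N=\mathrm{tr}H$ and $\mathrm E[J_N]=N\mu_T$. Let $\Delta_j$ denote the change caused by replacing $Z_j$ with an independent copy $Z_j'$. Lemma 2 and the first line of the preceding proof give
$$\|J_N\|_p\le cN\|g\|_p,\qquad\|\Delta_jJ_N\|_p\le c\|g\|_p.\tag{10}$$
Burkholder's inequality for the Doob martingale of $J_N$ then gives $\|J_N-N\mu_T\|_4\le c\sqrt N$. Consequently,
$$\|J_N^2/N-N\mu_T^2\|_2\le c\sqrt N.\tag{11}$$

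Our normal approximation combines Chatterjee's covariance identity [4] with the monotonicity argument of Shao and Zhang [20].

**Lemma 4.** *Let $N\ge9$ and $F=F^1+F^2$, where $F^i$ is $k_i$-local with envelope $g_i$ and $1\le k_i<N$. Put $\gamma=k_1^c\|g_1\|_4+k_2^c\|g_2\|_4$, with $c$ sufficiently large. For any square integrable $R=R(Z_1,\dots,Z_N)$ and any $t\in\Re$,*
$$|P(F_N-\mathrm E[F_N]+R\le t)-\Phi(t)|\le|\mathrm{Var}[F_N]-1|+\mathrm E|R|+c\sqrt N\gamma^2+c\gamma\sum_{j=1}^N\|\Delta_jR\|_{4/3}.$$

*Proof.* Let $\xi_j=\{Z_1',\dots,Z_j',Z_{j+1},\dots,Z_N\}$ and $D_j=F(\xi_{j-1})-F(\xi_j)$. By Lemma 2, $\|D_j\|_4=\|\Delta_jF_N\|_4\le c\gamma$. Exchanging $Z_j$ and $Z_j'$ changes the sign of $D_j$. Since the $D_j$ telescope, every square integrable $V=V(Z_1,\dots,Z_N)$ satisfies
$$\mathrm{Cov}[V,F_N]=\frac12\sum_j\mathrm E[\Delta_jV\,D_j].\tag{12}$$
Define
$$\Gamma=\sum_j\Delta_jF_N\,D_j,\qquad\Gamma'=\sum_j\Delta_jF_N\,|D_j|.$$
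Then $\mathrm E[\Gamma]=2\mathrm{Var}[F_N]$, and the same exchange gives $\mathrm E[\Gamma']=0$.

*Step 1: Stein's equation.* The bounded solution of $f'(x)-xf(x)=I(x\le t)-\Phi(t)$ satisfies $|f|,|f'|,|xf(x)|\le1$, and $xf(x)$ is non-decreasing [5, Lemma 2.3]. Hence $f'=f_1-f_2$, where both $f_i$ are non-decreasing and bounded by one in absolute value.

Put $V=F_N-\mathrm E[F_N]+R$ and $V^j=V-\Delta_jV$. Monotonicity gives
$$|f(V)-f(V^j)-f'(V)\Delta_jV|\le\sum_{i=1}^2\Delta_jV\,\big(f_i(V)-f_i(V^j)\big).$$
After multiplication by $|D_j|$, the $i$-th term on the right has expectation $2\mathrm E[f_i(V)\Delta_jV|D_j|]$, again by the exchange. Applying (12) to $f(V)$, we obtain
$$|P(V\le t)-\Phi(t)|\le\mathrm E|R|+\mathrm E|1-\Gamma/2|+2\mathrm E|\Gamma'|+\frac52\sum_j\mathrm E|\Delta_jR\,D_j|.$$
It remains to prove that $\Gamma$ and $\Gamma'$ have variance at most $cN\gamma^4$.

*Step 2: replacement of one variable.* Replace one of the $2N$ variables, say $Z_\circ$, by a fresh copy $Z_*$. By the Efron–Stein inequality, it suffices to show that each of the two sums changes by at most $c\gamma^2$ in $L^2$. This is immediate for the single summand with $Z_\circ\in\{Z_j,Z_j'\}$, which we now exclude.

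Let $\omega$ be the set of all $2N+1$ points. A neighbor list in an $N$-point subset $\xi\subset\omega$ is the trace of the ball of $\omega$ with the same center and the same last point. Therefore
$$F^i(\xi)=\sum_Cf^i_C(\xi\cap C),\qquad|f^i_C(\xi\cap C)|\le g_i(C)\,I(|\xi\cap C|\le2k_i+2),$$
where $C$ runs over the patches of $\omega$.

Only patches meeting $\{Z_j,Z_j'\}$ contribute to $\Delta_jF_N$ and $D_j$. Such a contribution is affected by the replacement only if the patch also meets $\{Z_\circ,Z_*\}$. Since the absolute value is 1-Lipschitz, the change in either sum is bounded by
$$c\sum_{i,i'=1}^2\sum_j\sum_{C,C'}g_i(C)g_{i'}(C')\,I\big(|\xi_0\cap C|\le2k_i+4,\ |\xi_j\cap C'|\le2k_{i'}+4\big).\tag{13}$$
Here both patches meet $\{Z_j,Z_j'\}$, and at least one of them meets $\{Z_\circ,Z_*\}$.

Fix $i,i'$ and put $k=\max(k_i,k_{i'})$. Let $A_s$ be the corresponding part of (13) with $\max(|C|,|C'|)=s$, and let $\bar A_s$ be the same sum without the indicator.

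Expand $A_s^2\le A_s\bar A_s$ over pairs of indices $j,l$. Condition on the unlabeled set $\omega$ and on the positions of $Z_\circ,Z_*,Z_j,Z_j',Z_l,Z_l'$. The remaining labels are then assigned uniformly at random, and each of $\xi_0$ and $\xi_j$ contains at least a third of them. Hoeffding's inequality for sampling without replacement [12], applied to the larger patch, gives
$$\mathrm E[A_s^2]\le e^{-s/c}\,\mathrm E[\bar A_s^2]\qquad\text{for }s>ck.\tag{14}$$

Let $I_j$ indicate that a patch of size at most $s$ meets both $\{Z_j,Z_j'\}$ and $\{Z_\circ,Z_*\}$. Then
$$\bar A_s\le c\sum_jI_j\,\big(g_i^{(s)}(Z_j)+g_i^{(s)}(Z_j')\big)\big(g_{i'}^{(s)}(Z_j)+g_{i'}^{(s)}(Z_j')\big).$$
Lemma 1(a) gives $\sum_jI_j\le cs^c$ and $P(I_j=1|\omega,Z_j,Z_j')\le cs^c/N$. By the Cauchy–Schwarz inequality and Lemma 1(c),
$$\|\bar A_s\|_2\le cs^c\|g_i\|_4\|g_{i'}\|_4.$$
Together with (14), this yields $\sum_s\|A_s\|_2\le ck^c\|g_i\|_4\|g_{i'}\|_4\le c\gamma^2$. □

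### 4.3. Results for a Doubled Sample

Let $\omega$ have the law of $\eta_{2N}$, and attach an independent fair coin $b_z\in\{0,1\}$ to each of its points. The sets $\eta=\{z:b_z=1\}$ and $\eta'=\omega\setminus\eta$ are independent copies of $\eta_N$. We write $\mathrm E_\omega$, $\mathrm{Var}_\omega$ and $\mathrm{Cov}_\omega$ for moments given $\omega$. In this subsection, stars and balls refer to $\omega$.

Call a function of the coins *elementary* if it has the form
$$\phi=\prod_{z\in A}b_z\prod_{z\in D}(1-b_z)\;a\Big(\sum_{z\in O}b_z\Big),$$
where $A,D,O$ are disjoint and $|A|\le2K+2$. Its support is $C=A\cup D\cup O$. The next lemma says that two such functions are nearly orthogonal unless their supports almost coincide.

**Lemma 5.** *For elementary $\phi,\phi'$, put $s=|C\cup C'|$ and $r=s-|O\cap O'|$. Then*
$$|\mathrm E_\omega[\phi]|\le c2^{-|C|/10},\qquad|\mathrm{Cov}_\omega[\phi,\phi']|\le c\big(2^{-r/2}I(s\le10d)+2^{-s/10}\big).$$

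*Proof.* We first show that, for integers $j,u\ge0$,
$$|\mathrm E[a(j+\mathrm{Bin}(u,1/2))]|\le2^{-\min(u,d)}.\tag{15}$$
This is clear for $u=0$. For $u\ge1$, write $p_k=P(\mathrm{Bin}(d,1/2)=k)$. Summation by parts and Fourier inversion show that the left side equals
$$2^{-u}\Big|\sum_i\binom{u-1}i(-1)^ip_{j+i}\Big|\le\frac12\sup_x|\cos x|^d|\sin x|^{u-1}.$$
Since $|\sin x\cos x|\le1/2$, (15) follows.

By symmetry, assume that $u=|O\setminus C'|\ge|O'\setminus C|$. Then $r\le4K+4+|D\cup D'|+2u$. Integrate first over the coins in $O\setminus C'$, using (15), and then over those in $D\cup D'$. This gives
$$|\mathrm E_\omega[\phi\phi']|\le2^{-\min(u,d)-|D\cup D'|}\le c2^{-\min(r/2,d)}.$$
Moreover, $\phi\phi'$ vanishes unless at most $2d+4K+4$ of the $s$ coins equal one. By Markov's inequality, this has probability at most $c4^d(3/4)^s$.

Using the first bound for $s\le10d$ and the second for $s>10d$, we obtain
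$$|\mathrm E_\omega[\phi\phi']|\le c\big(2^{-r/2}I(s\le10d)+2^{-s/10}\big).$$
The choice $\phi'=1$ gives the bound on the mean. The product of the two means is then at most $c2^{-s/10}$ in absolute value. □

**Lemma 6.** *Under (A1)-(A2) with $\kappa=1$,*
$$|\mathrm E[Q(\eta)]-\mathrm{Var}[T(\eta)]|\le c\sqrt N,\tag{16}$$
$$\mathrm{Var}[Q(\eta)]\le cNd^{4K},\tag{17}$$
$$|\mathrm{Cov}[Q(\eta),T(\eta)]|+|\mathrm{Cov}[Q(\eta),|\eta|]|\le cN.\tag{18}$$

*Proof.* For a star $\tau$, put $\psi_\tau=\prod_{z\in\tau}b_z\prod_{z\in G(\tau)}(1-b_z)$. For disjoint stars $\tau,\tau'$, let $\chi_{\tau,\tau'}$ be the elementary function with
$$C=B(\tau)\cup B(\tau'),\qquad A=\tau\cup\tau',\qquad O=G(\tau)\cap G(\tau').$$
Set $\chi_{\tau,\tau'}=0$ if the stars share a point. The stars of $\eta$ are the stars of $\omega$ contained in $\eta$, and such a star skips the points of $G(\tau)\cap\eta$. Hence
$$T(\eta)=\sum_\tau h(\tau)\psi_\tau,\qquad Q(\eta)=\sum_{\tau,\tau'}h(\tau)h(\tau')(\psi_\tau\psi_{\tau'}-\chi_{\tau,\tau'}).\tag{19}$$
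Only connected pairs contribute to the last sum. The functions $\psi_\tau$ and $\psi_\tau\psi_{\tau'}$ are either zero or elementary with $O=\emptyset$.

*Proof of (16).* Let $\bar\psi_{\tau'}$ be $\psi_{\tau'}$ with all coins reversed, so that $T(\eta')=\sum_{\tau'}h(\tau')\bar\psi_{\tau'}$. The product $\psi_\tau\bar\psi_{\tau'}$ vanishes unless $\tau\cap\tau'=G(\tau)\cap G(\tau')=\emptyset$. In that case,
$$\mathrm E_\omega[\psi_\tau\bar\psi_{\tau'}]=2^{-|B(\tau)\cup B(\tau')|}=\mathrm E_\omega[\chi_{\tau,\tau'}].$$
It follows that
$$\mathrm E_\omega[Q(\eta)]=\mathrm E_\omega[T(\eta)^2-T(\eta)T(\eta')]-\sum_{G(\tau)\cap G(\tau')\ne\emptyset}h(\tau)h(\tau')\mathrm E_\omega[\chi_{\tau,\tau'}].\tag{20}$$
The first term on the right has expectation $\mathrm{Var}[T(\eta)]$.

For $u\ge1$ we have $|\mathrm E[a(\mathrm{Bin}(u,1/2))]|\le e^{-d/8}$. If $u>d/4$, this follows from (15). If $u\le d/4$, then $\mathrm E[(-1)^{\mathrm{Bin}(u,1/2)}]=0$ bounds the expectation by $P(\mathrm{Bin}(d,1/2)<d/4)\le e^{-d/8}$.

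Taking a geometric mean with the bound of Lemma 5, each pair of size $s$ in the last sum of (20) satisfies
$$|\mathrm E_\omega[\chi_{\tau,\tau'}]|\le ce^{-d/16}2^{-s/20}.$$
By Lemma 1(d), the expected absolute value of that sum is at most $cNe^{-d/16}\le c\sqrt N$.

*Proof of (17).* Two conditionally independent thinnings of $\omega$ can be written as $\zeta_0\cup\zeta_1$ and $\zeta_0\cup\zeta_2$, where the $\zeta_i$ are independent copies of $\eta_{N/2}$. Hence
$$\mathrm{Var}[\mathrm E_\omega[Q(\eta)]]=\mathrm{Var}[\mathrm E[Q(\zeta_0\cup\zeta_1)|\zeta_0]]\le\tfrac12\mathrm{Var}[Q(\eta)].$$
The inequality holds because the centered projections on $\zeta_0$ and $\zeta_1$ are orthogonal and have equal norms. Thus $\mathrm{Var}[Q(\eta)]\le2\mathrm E[\mathrm{Var}_\omega[Q(\eta)]]$.

Expand the conditional variance by (19). Only connected quadruples of stars contribute. For such a quadruple, let $s$ be its size, and let $r$ count the points belonging to some but not all of its four balls. The set $O\cap O'$ lies in all four balls. Lemma 5, the arithmetic–geometric mean inequality and symmetry therefore give
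$$\mathrm{Var}_\omega[Q(\eta)]\le c\sum_{(\tau_1,\dots,\tau_4)\text{ connected}}h(\tau_1)^4\big(2^{-r/2}I(s\le10d)+2^{-s/10}\big).$$
By Lemma 1(a), the terms $2^{-s/10}$ contribute at most $c\sum_zg(z)^4$.

For the other terms, fix $\tau_1$ and $r$. Choose the remaining three stars along a spanning tree of the intersection graph. Lemma 1(b) leaves at most $c(r+1)^{3K+6}d^{3K}$ choices. Also, by Lemma 1(a),
$$\sum_{|B(\tau_1)|\le10d}h(\tau_1)^4\le cd^K\sum_zg(z)^4.$$
Summing over $r$ and taking expectations proves (17).

*Proof of (18).* If one of the functions in Lemma 5 has $O=\emptyset$, then $r=s$ and the covariance is at most $c2^{-s/10}$ in absolute value. This applies to $\psi_\tau$ and to $b_z$. By Lemma 1(d),
$$|\mathrm{Cov}_\omega[Q(\eta),T(\eta)]|\le c\sum_zg(z)^3,\qquad|\mathrm{Cov}_\omega[Q(\eta),|\eta|]|\le c\sum_zg(z)^2.$$
Both $T(\eta)$ and $|\eta|$ have variance $O(N)$. It is therefore enough to show that $\Psi(\omega)=\mathrm E_\omega[Q(\eta)]$ has variance $O(N)$.

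Deleting $z$ from $\omega$ affects only the pairs in (19) whose patch contains $z$. Such a pair either disappears or has its size reduced by one. Hence Lemma 5 gives
$$|\Psi(\omega)-\Psi(\omega\setminus\{z\})|\le c\sum_{s\ge1}2^{-s/10}s^c\,(g^2)^{(s)}(z).$$
The Poincaré inequality for Poisson processes [14], combined with the Mecke formula, states that
$$\mathrm{Var}[\Psi(\omega)]\le\mathrm E\sum_{z\in\omega}\big(\Psi(\omega)-\Psi(\omega\setminus\{z\})\big)^2.$$
By Minkowski's inequality and Lemma 1(c), the right side is at most $cN$. □

## 5. Proofs

### 5.1. Proof of Theorem 1

Lemma 2 gives $\beta_2(T)\le c$ and $\beta_2(Q)\le cd^c$. By Lemma 3 and (16),
$$\mathrm E[Q_N]=\mathrm{Var}[T(\eta)]+O(\sqrt N)=v_N+N\mu_T^2+O(\sqrt N).\tag{21}$$
By (9) and (17),
$$\mathrm{Var}[Q_N]\le\mathrm{Var}[Q(\eta)]+cd^c\sqrt N\le cNd^{4K}.\tag{22}$$
Both claims now follow from (7) and (11). □

### 5.2. Proof of Theorem 2

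We compare two priors in a Poisson experiment, as in the polynomial method of [23]. The difference of our priors imitates a Poisson process of negative intensity. Constants in this proof may also depend on $h,p,q$.

*Step 1: a single cluster.* Put $\ell=\lceil20\log N\rceil$ and $L=\lfloor(\log N)/2500\rfloor$. For $j\in\{L,\dots,2L-1\}$, $\theta\in[0,2]$ and $\iota\in\{0,1\}$, let $P_{j,\theta,\iota}$ be the law of the following marked Poisson process on $[0,\ell]$.

- Its intensity is $\theta$ on $[0,j)$ and $1$ elsewhere.
- Its outputs are independent Bernoulli$(p)$ variables, except that they are Bernoulli$(q)$ on $[j,j+1)$ when $\iota=1$.

Let $P_0$ be the law with $\theta=1$ and $\iota=0$. If $k_j$ is the number of points in $[0,j)$, then
$$\frac{dP_{j,\theta,\iota}}{dP_0}=\Lambda_j(\theta)M_j^\iota,\qquad\Lambda_j(\theta)=\theta^{k_j}e^{-(\theta-1)j}.$$
Here $M_j$ is the likelihood ratio of the outputs in $[j,j+1)$. Under $P_0$ it has mean one and a variance depending only on $p,q$. For complex $\theta$, a direct computation gives
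$$\|\Lambda_j(\theta)\|_{L^2(P_0)}=e^{j|\theta-1|^2/2}.\tag{23}$$

Order the neighbors of a point by listing first its predecessors, from right to left, and then its successors, from left to right. Step 4 will realize this as a Euclidean order. Let $F$ be the statistic (1) for this order, and let $\bar h$ be the mean of $h$ under i.i.d. Bernoulli$(p)$ outputs. If the cluster has at most $K$ points, define $F$ as $\bar h$ times their number.

Write $\mu_{j,\iota}(\theta)$ for the mean of $F$ under $P_{j,\theta,\iota}$. It extends to an entire function of $\theta$, and
$$\mu_{j,0}(\theta)=\bar h(\theta j+\ell-j).$$
Let $\delta(k)$ be the change in $\mathrm E[F|k_j=k]$ when $\iota$ changes from $0$ to $1$. A point enters at most $2K+1$ terms of $F$, so $|\delta(k)|\le c$.

For $k\ge K$, each point of $[j,\ell]$ uses its $K$ predecessors, and the expected contribution of these points does not depend on $k$. For $k>K$, the points of $[0,j)$ use only each other. Hence $\delta(k)$ equals a constant $\delta_\infty$ for $k>K$. For $k=K$, each of these $K$ points has the first point of $[j,\ell]$, if there is one, as its last neighbor. Consequently,
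$$\delta(K)-\delta_\infty=K(1-e^{-1})(q-p)\,\mathrm E[h(Y_0,\dots,Y_{K-1},1)-h(Y_0,\dots,Y_{K-1},0)].$$
Call this number $\delta_*$. It is non-zero by (8). We obtain
$$\mu_{j,1}(\theta)=\mu_{j,0}(\theta)+\delta_\infty+e^{-\theta j}\sum_{k=0}^K(\delta(k)-\delta_\infty)\frac{(\theta j)^k}{k!}.$$
Evaluating at $\theta=-1$ gives, uniformly in $j$,
$$e^{-2j}\big(\mu_{j,1}(-1)^2-\mu_{j,0}(-1)^2\big)=\Big(\frac{\delta_*}{K!}\Big)^2j^{2K}(1+o(1)).\tag{24}$$

*Step 2: extrapolation to $\theta=-1$.* Let $D=200L$ and $\theta_i=2i/D$ for $0\le i\le D$. Let $w_i$ be the value at $-1$ of the $i$-th Lagrange polynomial for these nodes. Then
$$\sum_i|w_i|\le\sum_i\frac{(3D/2)^D}{i!(D-i)!}\le(3e)^D\le N^{1/5}.\tag{25}$$
For an entire function $f$ with values in a Hilbert space, Hermite's remainder formula on the circle $|\theta-1|=10$ gives
$$\Big\|f(-1)-\sum_iw_if(\theta_i)\Big\|\le3^{-D}\max_{|\theta-1|=10}\|f(\theta)\|.\tag{26}$$
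Indeed, each node is within distance $3$ of $-1$ and at distance at least $9$ from the circle.

Define a signed measure $\nu$ on cluster laws by giving mass $e^{-2j}w_i$ to $P_{j,\theta_i,1}$ and mass $-e^{-2j}w_i$ to $P_{j,\theta_i,0}$, for all $i,j$. Its total mass is zero, and
$$\rho:=\int\frac{dP}{dP_0}\,\nu(dP)=\sum_je^{-2j}\Big(\sum_iw_i\Lambda_j(\theta_i)\Big)(M_j-1).$$
The summands are orthogonal, because $M_j-1$ is centered and independent of the process on $[0,j)$. By (23) and (26), the inner sum has norm at most $e^{2j}+3^{-200L}e^{100L}\le2e^{2j}$. Therefore
$$\|\rho\|_{L^2(P_0)}^2\le cL.\tag{27}$$

Since $|F|$ is at most a constant times the number of points, (27) implies
$$\Big|\int\mathrm E_P[F^2]\,\nu(dP)\Big|=|\mathrm E_{P_0}[F^2\rho]|\le cL^{5/2}.$$
On the circle, (23) gives $|\mu_{j,\iota}(\theta)|^2\le c\ell^2e^{200L}$. Applying (26) to $\mu_{j,\iota}^2$ and using (24), we find
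$$\int(\mathrm E_P[F])^2\,\nu(dP)=(1+o(1))\Big(\frac{\delta_*}{K!}\Big)^2\sum_{j=L}^{2L-1}j^{2K}.$$
As $2K+1>5/2$, it follows that for large $N$,
$$\Big|\int\mathrm{Var}_P[F]\,\nu(dP)\Big|\ge c^{-1}L^{2K+1}.\tag{28}$$

*Step 3: the priors.* Write $\nu=\nu^+-\nu^-$, and let $\epsilon=c_1N^{-1/2}$ with $c_1>0$ small. By (25), the measures $\epsilon\nu^\pm$ have a common mass of at most $N^{-1/4}$ for large $N$. Complete them to probability measures $\Pi^\pm$ by placing the remaining mass on $P_0$.

The total intensity of a cluster does not depend on $\iota$. It therefore has the same mean $\bar\ell\sim\ell$ under both priors. Take
$$R=\lceil(N+10\sqrt N)/\bar\ell\rceil$$
independent clusters, with laws drawn independently from $\Pi^+$ or from $\Pi^-$.

The two mixture densities of one cluster with respect to $P_0$ are at least $1/2$ and differ by $\epsilon\rho$. By (27), their $\chi^2$ divergence is at most $c\epsilon^2L$. Since $RL\le cN$, we can choose $c_1$ so that the two laws of the whole experiment have total variation distance at most $1/10$.

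Let $\lambda$ be the total intensity, and let $\mathcal V$ be the sum of $\mathrm{Var}_P[F]$ over the selected cluster laws. Each law differs from $P_0$ with probability at most $N^{-1/4}$. Hence, under either prior, $\lambda$ and $\mathcal V$ have variance at most $cRN^{-1/4}\ell^4=o(N)$. In particular,
$$\lambda=N+10\sqrt N+o_P(\sqrt N).$$
By (28), the two prior means of $\mathcal V$ differ by at least
$$c^{-1}R\epsilon L^{2K+1}\ge4c_*\sqrt N(\log N)^{2K}\tag{29}$$
for some $c_*>0$.

*Step 4: return to $N$ observations in $\Re^n$.* Map the location $x\in[0,\ell]$ of the $r$-th cluster to the first input coordinate $3r+e^{-A(\ell-x)}$. Let the other coordinates be independent and uniform on $[0,\epsilon']$. Then rescale into the unit cube.

For fixed $N$, choose $A$ large and then $\epsilon'$ small. Except with probability $N^{-8}$, the Euclidean neighbors of every point are then those of its own cluster, in the order of Step 1, followed by those of other clusters. The choice can be made uniformly, since there are finitely many parameter values. Each cluster has total intensity at least $19\log N$, so all clusters have more than $K$ points except with probability $N^{-8}$.

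Outside these two events, $T$ is the sum of the independent cluster statistics. Both $T$ and this sum are bounded by a constant times the number of points. Hence $\mathrm{Var}[T(\eta_\lambda)]=\mathcal V+o(1)$.

The normalized intensity is a distribution in $\mathcal P$. By (9), with prior probability tending to one,
$$\mathcal V=v_N+N\mu_T^2+O(\sqrt N).$$
With probability at least $0.98$ for large $N$, the experiment has at least $N$ points. A random choice of $N$ of them is an i.i.d. sample from that distribution.

Suppose that some estimator $\tilde v$ violated the claimed bound. By (11), the statistic $\tilde v+J_N^2/N$ would be within $2c_*\sqrt N(\log N)^{2K}$ of the correct prior mean of $\mathcal V$, with probability at least $0.73-o(1)$ under each prior. By (29), this would give a test whose two error probabilities sum to at most $0.54+o(1)$. The total variation bound forces that sum to be at least $0.9$, a contradiction. □

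### 5.3. Proof of Theorem 3

Constants may now depend also on $b_0$ and $t$, and we may assume that $N$ is large.

*Step 1: truncation.* Replace $h$ by $h\,I(\max_jg(z_j)\le N^{3/8})$. With probability at least $1-N^{-1/2}$, this changes neither $T_N$ nor $\hat v_N$. The removed kernel has envelope $(K+1)g\,I(g>N^{3/8})$. By Lemmas 1(a), 2 and 3, its statistic has mean $O(N^{-1/8})$ and variance $O(N^{1/4})$.

It therefore suffices to prove the theorem for the truncated kernel, with $b_0/2$ in place of $b_0$. We may thus assume that
$$g\le N^{3/8},\qquad\|g^2\|_4=\|g\|_8^2\le N^{3/8}.\tag{30}$$

*Step 2: the covariance of $Q_N$ and $T_N$.* Apply (9) to $Q$ and the cardinality function, which is constant at a fixed sample size. Together with (18), this gives $|\mu_Q|\le c$. Applying (9) and (18) to $Q$ and $T$ then gives
$$|\mathrm{Cov}[Q_N,T_N]|\le cN.\tag{31}$$
In contrast to (22), this bound has no logarithm.

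*Step 3: linearization.* Put $x=\hat v_N/v_N$. Theorem 1 gives $\|x-1\|_2\le cd^{2K}N^{-1/2}$, and so $P(x<1/4)\le cN^{-1/2}$. Define $\varrho$ by
$$\sqrt{\max(y,1/4)}=1+\frac{y-1}2+\varrho(y).$$
This function is Lipschitz, with $\varrho(1)=0$ and $|\varrho'(y)|\le c|y-1|$ almost everywhere.

On $\{x\ge1/4\}$, the event in the theorem is $\{F_N-\mathrm E[F_N]+R\le t\}$, where
$$F=\frac T{\sqrt{v_N}}-\frac{tQ}{2v_N},\qquad R=\frac{\mathrm E[T_N]-N\vartheta}{\sqrt{v_N}}-\frac{t(\mathrm E[Q_N]-J_N^2/N-v_N)}{2v_N}-t\varrho(x).$$
We bound the terms of Lemma 4. By (30),
$$\gamma\le c(N^{-1/2}+d^cN^{-5/8})\le cN^{-1/2}.$$
By (22) and (31), $|\mathrm{Var}[F_N]-1|\le cN^{-1/2}$. By (11), (21) and $|\varrho(x)|\le c(x-1)^2$,
$$\mathrm E|R|\le c\big(N^{-1/2}+\sqrt N\,|\mathrm E[S_N]-\vartheta|\big).$$

Finally, (10) gives $\|\Delta_j(J_N^2/N)\|_2\le c$. Lemma 2, (10) and (30) give $\|\Delta_jx\|_4\le cd^cN^{-5/8}$. By Hölder's inequality,
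$$\|\Delta_jR\|_{4/3}\le\frac cN+c\|\Delta_jx\|_4\|x-1\|_2\le\frac cN.$$
Lemma 4 now gives the asserted bound. For the two-sided interval, apply it to $h$ and to $-h$, which have the same $\hat v_N$. □

### 5.4. Proof of Corollary 1

Assumption (A2) holds with $g$ equal to a constant multiple of $y^2$. Given the inputs and the variables $U_i$, write $T_N=\sum_{i,j}M_{ij}Y_iY_j$ with $M$ symmetric. By (2), the trace of $M$ is $N$ and its rows sum to zero. By Lemma 1(a), each row has at most $c$ non-zero entries. Hence
$$\sum_{i\ne j}M_{ij}^2\ge c^{-1}\sum_iM_{ii}^2\ge N/c.$$
Let $r_i=Y_i-m(X_i)$. The variable $\sum_{i\ne j}M_{ij}r_ir_j$ is conditionally orthogonal to the rest of $T_N$, which is a sum of functions of single residuals. Therefore $v_N\ge2\sigma_0^4N/c$, proving (A3).

For the kernel (4), conditional independence of the residuals shows that the bias of $S_N$ is
$$\mathrm E\big[(m(X_{N[1,1]})-m(X_1))(m(X_{N[1,2]})-m(X_1))\big].$$
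Put $\delta_i=\|X_{N[i,2]}-X_i\|$. No point lies in three of the open Euclidean balls with centers $X_i$ and radii $\delta_i/2$. Otherwise, the center with the largest radius would have two neighbors closer than its second neighbor.

Since the inputs are bounded, a comparison of volumes gives $\sum_i\delta_i^n=O(1)$. The bias is therefore $O(\mathrm E[\delta_1^{2\alpha}])=O(N^{-\min(1,2\alpha/n)})$, and Theorem 3 completes the proof. □
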